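# THE ENERGY COST OF NEAREST-NEIGHBOR DISTRIBUTED LEARNING OVER NONCOHERENT FADING CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center must predict a response from examples scattered over a sensor network. On ideal links, ordered transmissions implement the $k$-Nearest-Neighbor (NN) rule with $k$ channel accesses, and one access already gives twice the minimum mean-square error, asymptotically. We determine what replaces these guarantees on a shared noncoherent Rayleigh channel, with fading renewed at each frame and feedback between frames. The cost is the expected total energy $\mathcal E$ per query, in units of the noise level. Labels lie in $[-1,1]$, observations have an arbitrary law on the unit ball of $\mathbb R^d$, and the regression function is $L$-Lipschitz. Network size and bandwidth are unrestricted.

Let $\ell=\ln(d\ln L)$. We prove two laws. i) As $\ell\to\infty$, the minimax excess error is $(1-\mathcal E/\ell)_++o(1)$. Hence no finite energy budget gives a nontrivial distribution-free guarantee. ii) As $\mathcal E/\ell\to\infty$, it is $(4+o(1))/\mathcal E$, so a neighbor costs exactly four units of energy. The converse in ii) covers all codes in which each sensor sends at most one packet, of any length. It assumes that sensors are unavailable with a fixed, arbitrarily small probability.

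**Index Terms—** Distributed learning, Nearest-neighbor regression, Noncoherent fading, Fisher information, Energy efficiency.

## 1. DISTRIBUTED LEARNING MODEL

Each of $n$ sensors holds one example $(X_i,Y_i)$, an independent copy of $(X_0,Y_0)$. A Fusion Center (FC) broadcasts the query $X_0$, listens to the sensors, and outputs an estimate $\hat r$. With $r^*(x)=\mathbb E[Y_0|X_0=x]$, the Mean Square Error (MSE) is the minimum one (MMSE) plus the *excess error* $\mathbb E[(\hat r-r^*(X_0))^2]$.

For $L\ge16$, let $\mathcal P(d,L)$ contain all distributions with $\|X\|\le1$ in $\mathbb R^d$, $|Y|\le 1$, and $r^*$ $L$-Lipschitz. Set
$$\ell=\ln(d\ln L).$$

Each sensor is independently unavailable with a fixed probability $\zeta\in(0,1)$, and the FC is not told which ones are. The *state* $U_i$ of sensor $i$ is $\emptyset$ if it is unavailable. Otherwise it consists of its example and a private random seed.

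A protocol has any finite number of frames, of any lengths. In frame $t$ the FC receives
$$\mathbf z_t=\sum_{i=1}^n H_{it}\mathbf s_{it}+\mathbf n_t,\qquad \mathbf n_t\sim\mathcal{CN}(0,I).\tag{1}$$
The matrix $H_{it}$ is diagonal, with zero-mean, unit-variance, jointly proper Gaussian entries. Their correlation within a frame is arbitrary. Fading matrices and noise vectors are mutually independent, independent of the data, and unknown to all parties.

The downlink is ideal. Thus $\mathbf s_{it}$ may be any function of $i$, $U_i$, $X_0$, common randomness, and $\mathbf z_1,\dots,\mathbf z_{t-1}$, provided that it vanishes when $U_i=\emptyset$. We write $\mathbf z$ for the whole output sequence.

A nonzero $\mathbf s_{it}$ is a *packet*. In a *one-packet protocol*, each sensor sends at most one packet, whatever its state and the feedback. A sensor may listen for as long as it likes before choosing when and what to send. Slotted NN access with a stop message [1] is of this type.

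Put $e_{it}=\|\mathbf s_{it}\|^2$ and $e_i=\sum_te_{it}$.

**DEFINITION 1.** *A protocol has budget $\mathcal E$ if $\mathbb E\sum_ie_i\le\mathcal E$ for every distribution under consideration. Let $R_n(\mathcal E)$ be the infimum, over one-packet protocols with budget $\mathcal E$, of the worst excess error on $\mathcal P(d,L)$. Let $R(\mathcal E)=\inf_nR_n(\mathcal E)$.*

The estimate $\hat r=0$ shows that $R\le1$.

## 2. RELATED WORK AND MAIN CONTRIBUTIONS

Universally consistent regression with one example per sensor goes back to Predd, Kulkarni and Poor [2]. Marano, Matta and Willett [1] used ordered transmissions [3] to implement NN rules in that setting. By Cover's theory [4], $k$ ideal accesses then give a limiting excess error of $\mathrm{MMSE}/k\le1/k$, regardless of $d$ and $L$. They close by pointing to convergence rates and to noisy, fading links. Their sequel [5] studies specific schemes on noisy links. We ask what the best scheme can do.

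Estimating aggregates from received energy is a well-established technique [6, 7], and difference-of-energies estimators remain under active study [8, 9]. Our scheme ends with such an estimator. Those works analyze particular signalling formats. Converses for arbitrary encoders on a multiple-access channel are given in [10], but they vanish as $n\to\infty$ at fixed sum capacity. That timing uncertainty has a logarithmic energy price is known from asynchronous communication [11]. Doubly logarithmic costs also arise in contention among an unknown number of users [12].

We obtain the following results.

i) **An energy threshold.** As $\ell\to\infty$, uniformly in $\mathcal E\ge0$,
$$R(\mathcal E)=(1-\mathcal E/\ell)_++o(1).\tag{2}$$
The converse allows any number of packets per sensor.

ii) **The price of a neighbor.** Fix $\kappa\in(0,1)$. As $\mathcal E\to\infty$, uniformly over $d,L$ with $\ell\le(1-\kappa)\mathcal E$,
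$$\frac{4-o(1)}{\mathcal E}\le R(\mathcal E)\le\frac{4+o(1)}{\mathcal E-\ell}.\tag{3}$$
Moreover, for fixed $d,L$ and $\gamma>0$,
$$R_n(\mathcal E)=\frac{4+o(1)}{\mathcal E}\qquad\text{if }\mathcal E\to\infty,\quad\mathcal E\le n^{2/(d+2)-\gamma}.\tag{4}$$

The range in (4) extends almost to the point where the centralized minimax rate $n^{-2/(d+2)}$ takes over [13].

The two costs have different origins. About $\ell$ units are spent before the FC can tell the neighbors of the query from noise, because it does not know how many there are. On ideal links this search is free, since silence is heard perfectly. After the search, each equivalent neighbor costs four units, or 6 dB above the noise level.

The main new tool is Proposition 1. In terms of Fisher information, a packet of energy $e$ is worth at most $\min(1,e/4)$ ideal accesses, up to a factor that tends to one. The lower bounds in (2)–(4) are Theorems 1 and 2. The upper bounds follow from Theorem 3.

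## 3. THE INFORMATION IN A PACKET

We first consider one frame, with all inputs fixed.

**LEMMA.** *Let $Q_1,\dots,Q_n$ be positive semidefinite, $K=I+\sum_iQ_i$, and $\mathbf z\sim\mathcal{CN}(0,K)$. Let $\Lambda_i$ be the ratio of the $\mathcal{CN}(0,K-Q_i)$ density to the $\mathcal{CN}(0,K)$ density at $\mathbf z$. Put $\alpha_i=\min(1,\operatorname{tr}Q_i/4)$ and $w_i=1-\alpha_i$. For any constants $\phi_i\in[-1,1]$,*
$$\mathbb E\Big[\Big(\sum_i\phi_iw_i(1-\Lambda_i)\Big)^2\Big]\le\sum_iw_i\alpha_i .$$

*Proof.* Let $B_i=K^{-1/2}Q_iK^{-1/2}$, so that $0\preceq B_i\prec I$. We have $\mathbb E\Lambda_i=1$. A Gaussian integral gives
$$\frac1{\mathbb E[\Lambda_i\Lambda_j]}=\det\Big((I-B_i)\big[(I-B_i)^{-1}+(I-B_j)^{-1}-I\big](I-B_j)\Big)=\det(I-B_iB_j).$$
Put $c_{ij}=\operatorname{tr}B_iB_j=c_{ji}\ge0$. Since $(x-1)/x^2\le1/4$,
$$\sum_jc_{ij}=\operatorname{tr}\big(Q_iK^{-1}(K-I)K^{-1}\big)\le\tfrac14\operatorname{tr}Q_i.\tag{5}$$
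Only indices with positive $w$ matter, and for these (5) gives $c_{ij}\le\alpha_j$. The eigenvalues of $B_iB_j$ lie in $[0,1)$, so
$$1\ge\det(I-B_iB_j)\ge1-c_{ij}\ge w_j .$$
Hence $0\le\operatorname{Cov}(\Lambda_i,\Lambda_j)\le c_{ij}/w_j$. The required second moment is therefore at most $\sum_iw_i\sum_jc_{ij}\le\sum_iw_i\alpha_i$. ∎

Now fix the query and the common randomness. Let $\phi$ be a function of the state with
$$|\phi|\le1,\qquad\mathbb E\phi(U_i)=0,\qquad\mathbb P\{\phi(U_i)\ne0\}\le q .$$
Write $\phi_i=\phi(U_i)$ and define
$$\mathcal I=\mathbb E\Big[\Big(\mathbb E\Big[\sum_i\phi_i\,\Big|\,\mathbf z\Big]\Big)^2\Big].$$
If $\phi$ is the score of one state for some parameter, then $\mathcal I$ is the Fisher information that reaches the FC.

**PROPOSITION 1** *(Information per packet). Every one-packet protocol satisfies*
$$\mathcal I\le\Big(1+\frac q\zeta\Big)\sum_i\mathbb E\min\Big(1,\frac{e_i}4\Big).$$

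*Proof.* We construct a variable $G$ that has the same conditional mean given $\mathbf z$ as $\sum_i\phi_i$, but a much smaller second moment.

Given the states and the past, $\mathbf z_t\sim\mathcal{CN}(0,I+\sum_iQ_{it})$, where $Q_{it}$ is the covariance of $H_{it}\mathbf s_{it}$ and $\operatorname{tr}Q_{it}=e_{it}$. Define $\alpha_{it},w_{it},\Lambda_{it}$ as in the Lemma. A silent sensor has $\alpha_{it}=0$ and $\Lambda_{it}=1$. Put
$$\alpha_i=\sum_t\alpha_{it}=\min(1,e_i/4),\qquad w_i=1-\alpha_i,\qquad\Lambda_i=\prod_t\Lambda_{it}.$$

Let $P$ be the law of a state. With the outputs held fixed, define
$$A_{it}=\int\phi(u)\sum_{t'\le t}\alpha_{it'}(u)\,P(du).$$
Let $\sigma_{it}$ be the $P$-measure of the states in which sensor $i$ stays silent through frame $t$. Both quantities depend only on $\mathbf z_1,\dots,\mathbf z_{t-1}$, and $\sigma_{it}\ge\zeta$. Let $\chi_{it}$ indicate that the sensor actually is silent through frame $t$. Set
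$$N_{it}=\phi_i\sum_{t'\le t}\alpha_{it'}-\frac{A_{it}\chi_{it}}{\sigma_{it}},\qquad \Gamma_t=\sum_i\phi_iw_{it}(1-\Lambda_{it}).$$
Write $A_i,\sigma_i,\chi_i,N_i$ for the values at the last frame, and let $G=\sum_iN_i+\sum_t\Gamma_t$.

*Conditional mean.* Since each sensor sends at most one packet,
$$G=\sum_i(\phi_i-\Lambda_ig_i),\qquad g_i=\phi_iw_i+A_i\chi_i/\sigma_i .$$
For every fixed $\mathbf z$ we have $\int g_i\,dP=-A_i+A_i=0$. The factor $\Lambda_i$ is the likelihood ratio of the experiment in which the signal of sensor $i$ is deleted from (1). Denote its expectation by $\mathbb E^{(i)}$. In that experiment $U_i$ is independent of $\mathbf z$. For bounded $f$, therefore,
$$\mathbb E[\Lambda_ig_if(\mathbf z)]=\mathbb E^{(i)}[g_if(\mathbf z)]=0 .$$
Thus $\mathbb E[G|\mathbf z]=\mathbb E[\sum_i\phi_i|\mathbf z]$, and $\mathcal I\le\mathbb EG^2$.

*Orthogonality.* Let $\mathcal G_t$ be generated by the first $t$ outputs and by the identities and states of the sensors that have transmitted by then. A silent sensor enters the likelihood only through the constraint that it be silent. Given $\mathcal G_{t-1}$, the silent sensors therefore have independent states, each with law $P$ conditioned on its silent set.

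For such a sensor,
$$\mathbb E[N_{it}|\mathcal G_{t-1}]=\frac{(A_{it}-A_{i,t-1})-A_{it}}{\sigma_{i,t-1}}=N_{i,t-1}.$$
After transmission, $N_{it}$ is constant. So the $N_{it}$ are martingales started at zero, and their increments at time $t$ are conditionally independent across $i$.

Each $\Gamma_t$ is $\mathcal G_t$-measurable and has zero mean given all states and earlier outputs. It is consequently orthogonal to every increment of every $N_{it}$, and to every other $\Gamma_{t'}$. The Lemma now gives
$$\mathbb EG^2=\sum_i\mathbb EN_i^2+\sum_t\mathbb E\Gamma_t^2\le\sum_i\mathbb E\Big[\alpha_i^2+\frac{A_i^2\chi_i}{\sigma_i^2}+w_i\alpha_i\Big].$$

*The contribution of silence.* By Cauchy–Schwarz, $A_i^2\le q\int\alpha_i^2\,dP$. Since $\Lambda_i=1$ when $\chi_i=1$,
$$\mathbb E\frac{A_i^2\chi_i}{\sigma_i^2}=\mathbb E^{(i)}\frac{A_i^2}{\sigma_i}\le\frac q\zeta\,\mathbb E^{(i)}\alpha_i^2=\frac q\zeta\sum_t\mathbb E[\alpha_{it}^2\Lambda_{it}]=\frac q\zeta\,\mathbb E\alpha_i^2 .$$
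Finally, $\alpha_i^2+w_i\alpha_i=\alpha_i$ and $\alpha_i^2\le\alpha_i$. ∎

The proof uses only the conditional Gaussian law of each frame. It therefore also covers multipath, several receive antennas and orthogonal Rayleigh links, with energy measured at the receiver. It covers every protocol without feedback as well, since all frames can then be merged into one.

On a memoryless channel, removing the one-packet restriction increases the information per unit energy by at most a factor of four.

**PROPOSITION 2** *(Unrestricted retransmissions). If fading is independent from symbol to symbol, every protocol satisfies $\mathcal I\le(1+q/\zeta)\sum_i\mathbb Ee_i$.*

*Proof.* We may take frames of one symbol. The output has uniform phase, and $|z_t|^2$ is exponential with mean $1+\sum_ie_{it}$. We generate it by the photon-count representation of thermal light. Draw a unit exponential $\xi_t$, let sensor $i$ draw a Poisson count of mean $\xi_te_{it}$, and draw $|z_t|^2$ from the unit-scale Gamma law whose shape is one plus the total count. The total count is geometric with mean $\sum_ie_{it}$, so the output law is correct.

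Include the randomness of the counts in the seeds. Disclose all the $\xi_t$ to the FC, and disclose the identity and state of each sensor at its first nonzero count. This can only increase $\mathcal I$. Sensor $i$ is disclosed with probability $\pi_i\le\mathbb Ee_i$.

Define $\mathcal G_t,\sigma_{it},\chi_{it}$ as before, with "undisclosed" in place of "silent". Undisclosed states are again conditionally independent, so the martingales $\mathbb E[\phi_i|\mathcal G_t]$ are orthogonal. The square of the $i$-th ends at a value of at most $1-\chi_i+q\chi_i(1-\sigma_i)/\sigma_i^2$. Also, $\chi_{it}/\sigma_{it}$ is a martingale of mean one, so $\mathbb E[\chi_i(1-\sigma_i)/\sigma_i]=\pi_i$. The final second moment is thus at most $(1+q/\zeta)\pi_i$. ∎

## 4. THE PRICE OF A NEIGHBOR

**THEOREM 1** *(Four units per neighbor). For all $n,d,L$, as $\mathcal E\to\infty$,*
$$R_n(\mathcal E)\ge\frac4{\mathcal E}\big(1-O(\mathcal E^{-1/3})\big),$$
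*where the implied constant depends only on $\zeta$. If fading is independent from symbol to symbol, the same bound with $1$ in place of $4$ holds for all protocols.*

*Proof.* Let $m=\lceil\mathcal E^{1/3}\rceil\ge2$. Place $m$ balls of radius $1/(4m)$ inside the unit ball, with centers spaced $1/m$ apart on a line. Let $X$ be uniform on their union. On ball $j$, let $Y=\pm1$ have mean $\theta_j\in[-1/m,1/m]$. These distributions belong to $\mathcal P(d,L)$.

Draw the $\theta_j$ independently with density $m\cos^2(\pi m\theta/2)$. This prior has Fisher information $\pi^2m^2$. Condition on the query, which lies in some ball $j$, on the common randomness, and on the other parameters. The score of one state for $\theta_j$ is $Y/(1+\theta_jY)$ if the sensor is available and lies in ball $j$, and zero otherwise.

After multiplication by $1-1/m$, this score meets the conditions of Section 3 with $q=1/m$. The Fisher information of $\mathbf z$ is therefore at most $(1+O(1/m))/4$ times the conditional expected energy.

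The van Trees inequality [14] bounds the Bayes squared error from below by the reciprocal of the sum of the prior information and the average data information. Its regularity conditions hold, since the likelihood is a positive polynomial in $\theta_j$ and the prior vanishes at the endpoints. Removing the conditioning by Jensen's inequality gives a Bayes excess error of at least
$$\big[(1+O(1/m))\,\mathcal E/4+\pi^2m^2\big]^{-1}.$$
For the second claim, use Proposition 2 instead. ∎

If every packet of a one-packet protocol has energy at least $e_0>4$, the same proof gives $e_0$ in place of $4$. Thus sending each label loudly enough to be decoded with vanishing error probability wastes an unbounded factor.

## 5. THE ENERGY THRESHOLD

**THEOREM 2** *(Cost of finding the neighbors). There is an absolute constant $C$ such that, for all $n,d,L$, every protocol with budget $\mathcal E$ has worst excess error at least*
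$$1-\mathcal E/\ell-C\ell^{-1/2}$$
*on $\mathcal P(d,L)$. Any number of packets per sensor is allowed.*

*Proof.* We may assume that $\ell$ is large, $\mathcal E\le\ell$ and $|\hat r|\le1$. Put $\delta=1/\ell$.

*The prior.* The ball of radius $1/2$ contains $M_0\ge(L/8)^d$ points at mutual distances of at least $4/L$. Surround each with a ball of radius $1/L$. Let $J=\lfloor\log_2M_0\rfloor$, which is at least an absolute constant times $e^\ell$.

Draw $j$ uniformly from $\{1,\dots,J\}$, choose $2^j$ of the balls uniformly, and give each ball an independent fair sign. Let $X$ be uniform on the chosen balls. Let $Y=\pm1$ have mean $1-\delta$ times the sign of the ball. All these distributions belong to $\mathcal P(d,L)$. Let $\mathbb P$ be the joint law of the prior and the experiment. The query is independent of $j$.

Let $\beta$ be the sign of the query's ball, and let $D$ be the set of sensors whose observations lie in that ball. Given $j$, each sensor belongs to $D$ independently with probability $2^{-j}$.

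Fix the query, the common randomness and the outputs. Fix also the availability of sensor $i$, its seed, and its offset from the center of its own ball. Let $v_i(\pm1)$ be the energy it would spend if it belonged to $D$ and had label $\pm1$. Define
$$V=\sum_{i\in D}v_i(Y_i),\qquad\bar V=\sum_{i\in D}\big(v_i(1)+v_i(-1)\big).$$

We use the following fact twice. If some signals are deleted from (1), by a rule that does not look at the current fading or noise, the Kullback–Leibler divergence of the original experiment from the new one equals the expected energy of those signals in the original experiment. To see this, include the fading in the sample. Each frame then compares two Gaussians of covariance $I$, and cross terms between sensors vanish on averaging over the fading.

*Step 1: quiet neighbors are useless.* Let $\mathbb P'$ be the law when all signals of $D$ are deleted. Let $\mathbb P''$ be the law when they are deleted starting from the first frame in which the running total of $\bar V$ reaches $\delta$.

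The laws $\mathbb P$ and $\mathbb P''$ agree on $\{\bar V<\delta\}$. The divergence of $\mathbb P''$ from $\mathbb P'$ is at most $\delta$, so their total variation distance is at most $\sqrt\delta$. Under $\mathbb P'$, the sign $\beta$ is independent of $(\hat r,\bar V)$. Since the loss is at most $4$,
$$\mathbb E[(\hat r-r^*(X_0))^2]\ge(1-\delta)^2\,\mathbb P\{\bar V<\delta\}-5\sqrt\delta.\tag{6}$$

*Step 2: a moderate energy level is unlikely by chance.* Let
$$F=\{\bar V\ge\delta,\ V\le\ell^2\}.$$
Let $\mathbb P_0$ be the law when all signals are deleted. Under $\mathbb P_0$, condition on $\beta$ and on all the numbers $v_i(\pm1)$. These are independent of $(j,D)$. Put
$$u_i=\min\big\{\tfrac12(v_i(1)+v_i(-1)),\ \ell^2\big\},\qquad Z=\sum_{i\in D}u_i .$$
On $F$ we have $Z\ge\delta/2$.

Each label has probability at least $\delta/2$. So the sensors of $D$ independently spend at least $u_i$ with probability at least $\delta/2$. Using $1-e^{-x}\ge x/2$ on $[0,1]$,
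$$\mathbb P_0\{V\le\ell^2\mid D\}\le e\,\mathbb E_0\big[e^{-V/\ell^2}\mid D\big]\le\exp\Big(1-\frac{\delta Z}{4\ell^2}\Big).$$
This is at most $e^{1-\ell}$ when $Z>4\ell^4$.

It remains to treat $\delta/2\le Z\le4\ell^4$. Couple the sets $D$ for successive $j$ by retaining each member with probability $1/2$, and call the sums $Z_j$. From the first $j$ with $Z_j\le4\ell^4$ onward, the conditional mean halves at each step. By Markov's inequality, the expected number of indices with $\delta/2\le Z_j\le4\ell^4$ is at most
$$\sum_{t\ge0}\min\big(1,\,8\ell^52^{-t}\big)=O(\ln\ell).$$
Since $j$ is uniform, $\mathbb P_0(F)=O(e^{-\ell}\ln\ell)$.

*Step 3: change of measure.* The divergence of $\mathbb P$ from $\mathbb P_0$ is at most $\mathcal E$. Data processing gives
$$\mathbb P(F)\le\frac{\mathcal E+\ln2}{\ln(1/\mathbb P_0(F))}\le\frac{\mathcal E}\ell+O(\ell^{-1/2}).$$
Also $\mathbb P\{V>\ell^2\}\le1/\ell$, by Markov's inequality. Hence $\mathbb P\{\bar V<\delta\}\ge1-\mathcal E/\ell-O(\ell^{-1/2})$, and (6) completes the proof. ∎

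**COROLLARY 1** *(No Cover bound at finite energy). Fix $d$, $\mathcal E<\infty$ and $\epsilon>0$. Take any sequence of protocols, indexed by $n$, with budget $\mathcal E$ for all distributions with $\|X\|\le1$ and $|Y|\le1$. There is such a distribution, with $X$ having a density and $r^*$ Lipschitz, for which $\mathrm{MMSE}\le\epsilon$ while $\mathrm{MSE}\ge1-\epsilon$ for infinitely many $n$.*

*Proof.* Take $L$ large. The prior above is supported on a finite family that does not depend on $n$, and each member has $\mathrm{MMSE}\le2/\ell$. Some member attains the lower bound infinitely often. ∎

For that same distribution, one ideal transmission has limiting MSE at most $2\epsilon$.

## 6. A SCHEME THAT MEETS BOTH BOUNDS

In this scheme many neighbors transmit faintly and at the same time, and no label is ever decoded. Each frame is one symbol long and is assigned its own fresh group of sensors. A sensor therefore sends at most one symbol.

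Suppose $\ell\le(1-\kappa)\mathcal E$, and fix $0<\eta<\kappa/16$. Define
$$W=\lceil\ln^2\mathcal E\rceil,\qquad h=\frac1{L\sqrt{\mathcal EW}},\qquad M=(5/h)^d,\qquad p_0=\frac1{M\mathcal EW},$$
$$b=\ell+4\eta\mathcal E,\qquad t_0=\lceil W\ln(2b/p_0)\rceil,\qquad T=\lfloor(\mathcal E-\ell)/2-4\eta\mathcal E\rfloor .$$
Call a sensor a *neighbor* if it is available and $\|X_i-X_0\|\le h$. Neighbors quantize their labels to $\pm1$ with probabilities $(1\pm Y_i)/2$, using the one-bit quantizer of [1, 15].

1) *Search.* Frame $t\le t_0$ has a group of $m=\lceil t_0/p_0\rceil$ sensors. Each neighbor in it sends energy $(e^{t/W}-e^{(t-1)/W})/m$. Let $\Sigma_t$ be the sum of $|z|^2$ over the last $\min(t,W^2)$ frames. The FC stops the search at the first time $\tau$ with $\Sigma_\tau\ge b$, or at $\tau=t_0$ if there is none.

2) *Measurement.* The FC sets $a=2e^{\tau/W}/b$. It runs pairs of frames marked $+$ and $-$, each with a group of $m'=\lceil MW\rceil$ sensors. A neighbor sends energy $a/m'$ if its quantized label matches the mark of its frame. There are $\lceil\eta T\rceil$ pilot pairs and $T$ main pairs.

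3) *Fusion.* Let $Z'_\pm$ and $Z_\pm$ be the averages of $|z|^2-1$ over the pilot and main frames marked $\pm$. With brackets $[\cdot]_{-1}^{1}$ denoting clipping to $[-1,1]$,
$$r_0=\Big[\frac{Z'_+-Z'_-}{\max(1,Z'_++Z'_-)}\Big]_{-1}^1,\qquad \hat r=\Big[r_0+\frac{(1-r_0)Z_+-(1+r_0)Z_-}2\Big]_{-1}^1 .$$

**THEOREM 3** *(Achievability). For fixed $\kappa,\eta,\zeta$ and all large $\mathcal E$, this scheme has budget $\mathcal E$. Its excess error on $\mathcal P(d,L)$ is at most $(2+C\eta+o(1))/T$, with $C$ absolute. Both claims are uniform over $d,L$ with $\ell\le(1-\kappa)\mathcal E$. For fixed $d,L$, the scheme uses $\mathcal E^{1+d/2}(\ln\mathcal E)^{O(1)}$ sensors.*

*Proof.* The sensor count follows from the definitions.

Let $p$ be the probability of being a neighbor, given the query. The unit ball can be partitioned into at most $M$ sets of diameter at most $h$. Integrating over each set gives
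$$\mathbb E[1/p]\le M/(1-\zeta).\tag{7}$$
Hence $\mathbb P\{p<p_0\}=o(1/\mathcal E)$. Condition on a query with $p\ge p_0$, and put $C_t=pe^{t/W}$. Below, $c>0$ may depend on $\eta$ and may change from line to line.

*Accuracy of the search.* Let $S_t$ be the total energy sent in frame $t$. It is a scaled binomial variable with mean $C_t-C_{t-1}\le C_t/W$. Given the $S_t$, the variables $|z_t|^2$ are independent exponentials with means $1+S_t$. We analyze all $t_0$ frames as though they were run.

Since $mp\ge t_0\ge W$, Chernoff's bound shows that every $S_t$ is within a factor $1\pm\eta/4$ of its mean, except with probability $e^{-cW}$. Condition on values with this property.

If $C_t\le\eta$, then $\Sigma_t$ is stochastically dominated by $1+\eta$ times a Gamma variable of shape $W^2$. Thus
$$\mathbb P\{\Sigma_t\ge b\}\le\eta^{-W^2}e^{-(1-2\eta)b}\le\eta^{-W^2}e^{-\ell-\eta\mathcal E}.$$
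Because $t_0=O(We^\ell\ln\mathcal E)$, the sum of these probabilities is at most $e^{-c\mathcal E}$.

There are $O(W\ln\mathcal E)$ indices with $\eta<C_t\le2b$. For each, the conditional mean of $\Sigma_t$ is within $\eta b/2+o(b)$ of $C_t$. Indeed, the noise adds at most $W^2$, and the window omits at most $1+C_te^{-W}$ from $C_t$. Each summand has mean $O(b/W)$. By Bernstein's inequality, $\Sigma_t$ is within $\eta b/4$ of its conditional mean, except with probability $e^{-cW}$.

Since $C_{t+1}/C_t\to1$ and $C_{t_0}\ge2b$, a union bound yields
$$(1-\eta)b\le C_\tau\le(1+\eta)b,\tag{8}$$
except with probability $e^{-cW}=o(1/\mathcal E)$.

*Energy.* We must also control late stops, so we now drop the conditioning on the $S_t$. If $C_t\ge32bW$, then $\mathbb ES_t\ge16b$. Chebyshev's inequality gives $\mathbb P\{S_t<8b\}\le4/(mp)$, so $|z_t|^2\ge b$ with probability at least $1/2$.

These events are independent, while $C_t$ grows only by the factor $e^{1/W}$ per frame. Hence $\mathbb EC_\tau^2=O(b^2W^2)$. Together with (8), Cauchy–Schwarz gives
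$$\mathbb EC_\tau\le(1+\eta+o(1))\,b .$$
When $p<p_0$ we always have $C_\tau\le3b$. The last display therefore also holds after averaging over the query.

Whether frame $t$ is run is decided independently of $S_t$, so the search has expected energy at most $\mathbb EC_\tau$. A measurement pair has conditional mean energy $\rho=ap=2C_\tau/b$. The total is at most
$$(1+\eta+o(1))\big(b+2T+2\lceil\eta T\rceil\big)\le(1+\eta+o(1))\big((1-3\eta)\mathcal E+2\big)\le\mathcal E .$$

*Error.* Condition on the query and the search, with $p\ge p_0$ and (8) satisfied. Then $|\rho/2-1|\le\eta$. Let $\bar r$ be the mean label of a neighbor, and put $v=1/(m'p)$.

In a frame marked $\pm$, the energy $S$ has mean $\rho(1\pm\bar r)/2$ and variance at most $\rho^2v$. The statistic $|z|^2-1$ has the same mean. Its variance is
$$(1+\mathbb ES)^2+2\operatorname{Var}S\le(1+\eta)^2(2\pm\bar r)^2+Cv .$$

Since $\rho\ge1$, the error $|r_0-\bar r|$ is at most twice the sum of the absolute errors of $Z'_+$ and $Z'_-$. Consequently
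$$\mathbb E(r_0-\bar r)^2\le\frac{C(1+v)}{\eta T}.\tag{9}$$

Let $\varepsilon_\pm=Z_\pm-\mathbb EZ_\pm$. These are independent of each other and of $r_0$. Before clipping,
$$\hat r-\bar r=(1-\rho/2)(r_0-\bar r)+\tfrac12\big((1-r_0)\varepsilon_+-(1+r_0)\varepsilon_-\big).$$
For $|r|\le1$,
$$\tfrac14\big((1-r)^2(2+r)^2+(1+r)^2(2-r)^2\big)=\tfrac12(4-3r^2+r^4)\le2 .$$
It follows that
$$\mathbb E[(\hat r-\bar r)^2\mid r_0]\le\eta^2(r_0-\bar r)^2+\frac{2(1+\eta)^2+C|r_0-\bar r|+Cv}T .$$

Now average, using (9) and the bound $\mathbb Ev=O(1/W)$ from (7). The excluded events contribute $o(1/\mathcal E)$, and $T$ has the order of $\mathcal E$. Hence
$$\mathbb E(\hat r-\bar r)^2\le(2+C\eta+o(1))/T.\tag{10}$$
Finally, $|\bar r-r^*(X_0)|\le Lh=o(T^{-1/2})$. Minkowski's inequality ends the proof. ∎

Letting $\eta\to0$ gives the upper bounds in (3) and (4). For (2), fix $\epsilon>0$ and take the scheme with budget $(1+\epsilon)\ell$, whose excess error vanishes as $\ell\to\infty$. Run it with probability $\min\{1,\mathcal E/((1+\epsilon)\ell)\}$, and otherwise output zero. Then let $\epsilon\to0$.

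**COROLLARY 2** *(Universal consistency). Fix $d$. Protocols with budgets $\mathcal E_n$ can have vanishing excess error for every distribution with $\|X\|\le1$ and $|Y|\le1$ if and only if $\mathcal E_n\to\infty$.*

*Proof.* For necessity, apply the argument of Corollary 1 along a subsequence with bounded budget. For sufficiency, run the scheme with $L=16$ and budget $\min(\mathcal E_n,\ln n)$. Neither the energy bound nor (10) uses smoothness. As $h\to0$, the Lebesgue–Besicovitch differentiation theorem gives $\bar r\to r^*(X_0)$ almost surely, and bounded convergence applies. ∎

## 7. CONCLUSIONS

Counting channel accesses hides a cost of learning over a noncoherent channel. About $\ln(d\ln L)$ units of energy are needed to find the neighbors, so the single-transmission guarantee has no distribution-free counterpart at finite energy. Well above that threshold, the best one-packet protocol with energy $\mathcal E$ matches the worst-case error of the ideal NN rule with $k=\mathcal E/4$. One-bit labels and one symbol per sensor suffice.

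Three questions remain open. The bounds in (3) differ by a constant factor when $\mathcal E$ is a fixed multiple of $\ell$. With unlimited retransmissions on a memoryless channel, the price of a neighbor is only shown to lie between one and four. Finally, our converses do not cover fading that persists from one feedback round to the next.
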